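# Truly Sub-Gaussian Mean Estimation in High Dimensions: The Gaussian Error Law from Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed mean estimators are judged against the sample mean on Gaussian data. For vectors, existing guarantees match this benchmark up to a constant or a $1+o(1)$ factor in the radius. In high dimensions the Gaussian error is so concentrated that neither statement locates any of its quantiles. Devroye, Lerasle, Lugosi and Oliveira [6] asked when an estimator can be *truly sub-Gaussian*, exceeding the exact Gaussian $(1-\delta)$-quantile with probability at most $(1+o(1))\delta$. We answer the vector version of this question affirmatively for distributions of large effective rank, assuming only two moments and a known bound on the largest variance.

Our estimator is a reweighted average that does not depend on $\delta$. The norm of its error is stochastically dominated by the Gaussian one, up to an additive term that is stretched-exponentially small in the effective rank. The only other cost is a pilot sample whose size does not grow with the sample size. The proof shows that mild shrinkage gains more than non-Gaussianity can lose.

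## 1 Introduction

We observe independent copies $X_1,\dots,X_N$ of a random vector in $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. An estimator $\hat\mu$ is evaluated by its Euclidean error $|\hat\mu-\mu|$. No higher moments are assumed, and guarantees must hold uniformly over distributions.

The benchmark is Gaussian data, for which the error of the sample mean has the law of $G/\sqrt N$ with $G\sim\mathcal N(0,\Sigma)$. Write $Q_\delta$ for the $(1-\delta)$-quantile of $|G|$. No estimator can guarantee a radius below $Q_\delta/\sqrt N$ at confidence $1-\delta$ (Theorem 4). By the central limit theorem (CLT), the sample mean attains this radius asymptotically for each fixed distribution. The convergence is not uniform, even at ordinary confidence levels.

**Example 1 (Sample mean).** Let $X=\sqrt N\,BZ$, where $B\sim\mathrm{Bernoulli}(1/N)$ and $Z\sim\mathcal N(0,I_d)$ are independent. Then $\Sigma=I_d$, and $N|\bar X|^2$ is a $\chi^2_d$ variable times the number of nonzero observations. For large $N$ and $d$, the sample mean exceeds the Gaussian 95% radius with probability above $1/4$.

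This paper constructs an estimator that matches the whole distribution of $|G|$, uniformly and in finite samples.

### 1.1 Motivation

The basic positive result is due to Lugosi and Mendelson [15].

**Theorem 1 (Sub-Gaussian rate).** *There are absolute constants $c_1,C_1>0$ such that whenever $\log(2/\delta)\le c_1N$, an estimator depending only on $N$ and $\delta$ satisfies, with probability at least $1-\delta$,*
$$\sqrt N\,|\hat\mu-\mu|\le C_1\Big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|\log(2/\delta)}\Big).$$

Later work sharpened the constant. The closest result to ours is by Lee and Valiant [14], who obtained the radius $(1+o(1))\sqrt{\operatorname{tr}\Sigma/N}$ when $\operatorname{tr}\Sigma/\|\Sigma\|\gg\log^2(1/\delta)$. However, for $\Sigma=I_d$ and fixed $\delta$,
$$Q_\delta=\sqrt d+\Phi^{-1}(1-\delta)/\sqrt2+o(1),$$
so a $1+o(1)$ factor hides all dependence on $\delta$. Even Theorem 1 with the constants of Gaussian concentration would not reach $Q_\delta$. At $\delta=0.05$ it would give $\sqrt d+2.45$, against the true value $\sqrt d+1.16$.

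A finer target was proposed on the real line by Devroye et al. [6, Section 8]. In vector form, it asks for which families of distributions a single estimator can satisfy
$$\mathbb P\big(\sqrt N\,|\hat\mu-\mu|>Q_\delta\big)\le(1+o(1))\,\delta\qquad\text{for all }\delta\in[\delta_{\min},1).\tag{1}$$
The two standard tools do not give (1).

- Exponential moment bounds are uniform over distributions, but they lose a non-vanishing factor in probability even on Gaussian data.
- Berry–Esseen bounds have the right leading term, but their errors depend on higher moments. Truncation makes these moments finite at the price of a bias.

### 1.2 Summary of Results

**Quantitative.** The estimator is given a number $\sigma^2\ge\|\Sigma\|$. Define
$$r=\operatorname{tr}(\Sigma^2)/\sigma^4,\qquad T=\operatorname{tr}(\Sigma)/\sigma^2,\qquad L=r^{1/1000}.$$
We call $r$ the effective rank. We always have $r\le T\le d$, with equality when $\Sigma=\sigma^2I_d$.

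**Theorem 2 (Theorems 3 and 4, informal).** *For $n\gtrsim T$, Algorithm 1 uses $n+O(T)$ observations and guarantees*
$$\mathbb P\big(\sqrt n\,|\hat\mu-\mu|>t\big)\le\mathbb P(|G|>t)+O(e^{-L})\qquad\text{for all }t\ge0,$$
*for every distribution with covariance $\Sigma$. With $n$ observations, no estimator can guarantee less than $\mathbb P(|G|>t)$ at any $t$.*

Thus heavy tails cost an *additive* number of observations. Section 4 derives two consequences.

- *Gaussian quantiles.* The confidence radius is $(Q_\delta+\sigma e^{-L/2})/\sqrt n$, simultaneously at every level with $\min\{\delta,1-\delta\}\ge e^{-L/3}$.
- *Truly sub-Gaussian estimation.* Property (1) holds as $r\to\infty$, with $\delta_{\min}=e^{-L/2}$, once $N$ is large enough to absorb the pilot. For identity covariance, $N\ge d^{1+\varepsilon}$ suffices for any fixed $\varepsilon>0$.

These results concern large effective rank, and they do not decide the question of [6] on the real line. The exponent $1/1000$ and the absolute constants are not optimized.

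**Methodological.** We compare a normal approximation error with a gain built into the estimator. Both are controlled by one number $\Gamma$, the second moment removed by reweighting. The gain is of order $\Gamma/\sqrt r$, and the error is smaller by a power of $r$. We therefore never need $\Gamma$ to be small.

### 1.3 Organization

Section 2 gives the algorithm, Section 3 its analysis, and Section 4 the consequences for confidence radii. Section 5 concludes. Related works and the proofs of two lemmas are in the appendix.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\Phi$ for the standard normal CDF. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. The symbol $o(1)$ refers to $r\to\infty$, uniformly in everything else.

A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(e^{-cL^2})$ for an absolute $c>0$. It stays negligible when multiplied by a fixed power of $re^L$.

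## 2 Algorithm

**Pilot estimate.** Apply Theorem 1 to $m$ observations with $\log(2/\delta)=c_0m$, where $c_0$ is a small absolute constant. For a large absolute constant $C_0$ and any $m\ge C_0T$, the resulting estimate $\mu_0$ satisfies
$$\mathbb P(|\mu_0-\mu|>\sigma)\le2e^{-r}.\tag{2}$$

> **Algorithm 1** (Softly reweighted mean).
>
> **Require:** $\sigma>0$ and a split $N=n+m$.
>
> 1. Compute the pilot $\mu_0$ from $X_{n+1},\dots,X_N$.
> 2. Output
> $$\hat\mu=\mu_0+\frac1n\sum_{i=1}^n\frac{X_i-\mu_0}{1+|X_i-\mu_0|^2/(32n\sigma^2)}.$$

Three features of the algorithm are worth noting.

- It uses neither $\delta$ nor $\Sigma$. The choice $m=\lceil C_0d\rceil$ is always large enough.
- The bound $\sigma^2$ may be loose, since $r$ is large whenever $\sigma^2\ll\|\Sigma\|_F$. A looser bound permits a smaller pilot and increases the additive error.
- Every observation is shrunk, including the small ones. Hard truncation would gain nothing from observations below its threshold, although they still make the sum non-Gaussian.

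**Why dimension helps.** Here is the intuition, with $\sigma=1$. Reweighting lowers the total variance of $\sqrt n(\hat\mu-\mu)$ by about $\Gamma$, and it creates a squared bias of at most $\Gamma/16$. The squared error fluctuates on the scale $\sqrt r$, so this shift lowers tail probabilities by about $\Gamma/\sqrt r$.

The fourth moments of the reweighted summands also add up to $O(\Gamma)$. They perturb the *variance* of the squared error, which is of order $r$, so they should change probabilities by only about $\Gamma/r$. Third moments enter through their squares because a centered ball is symmetric.

**Computational complexity.** The second line takes $O(nd)$ arithmetic operations. A pilot satisfying (2) can be computed in polynomial time [11].

## 3 Analysis

**Theorem 3 (Main result; upper bound).** *There is an absolute constant $C$ such that the following holds. If $\|\Sigma\|\le\sigma^2$ and $n\ge m\ge C_0T$, then Algorithm 1 satisfies*
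$$\mathbb P\big(n|\hat\mu-\mu|^2>t\big)\le\mathbb P\big(|G|^2>t\big)+Ce^{-L}\qquad\text{for all }t\ge0.$$

The first term is the exact Gaussian tail for the true covariance. The second does not depend on $n$, on the ambient dimension, or on the tails of the data. The classical lower bound shows that the first term cannot be improved.

**Theorem 4 (Lower bound).** *For every $\Sigma$, every $t\ge0$ and every estimator based on $N$ observations from $\mathcal N(\mu,\Sigma)$,*
$$\sup_\mu\mathbb P\big(N|\hat\mu-\mu|^2>t\big)\ge\mathbb P\big(|G|^2>t\big).$$

**Technical sketch.** We interpolate between Gaussian summands and the actual ones. When $\Gamma\ge r^{2/5}$, a smoothed tail probability is nonincreasing along the interpolation, up to negligible terms.

When $\Gamma$ is smaller, a first-order expansion has an error proportional to $\sqrt\Gamma$, and coarse smoothing would also consume the gain. We then smooth on a scale below $\Gamma$, remove high frequencies, and expand to second order.

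The proof uses the following property of the Gaussian reference, proved in Appendix B.

**Lemma 1 (Reference density).** *Let $\sigma=1$, let $r$ be large, and let $q(\cdot)$ be the density of $|G|^2$. If $|t-T|\le L\sqrt r$, then $q(t)\lesssim1$ and*
$$q(u)\lesssim q(t)\,e^{O(L|u-t|/\sqrt r)}\ \text{ for all }u,\qquad q(u)\gtrsim q(t)\ \text{ for }|u-t|\le\sqrt r/L.$$

**Proof of Theorem 3.** By enlarging $C$, we may assume that $r$ exceeds any given absolute constant. By (2), we may condition on a pilot with $|\mu_0-\mu|\le\sigma$. Translate and rescale so that $\mu_0=0$ and $\sigma=1$. Then $|\mu|\le1$, $\Sigma\preceq I$ and $n\ge T\ge r$.

**Step 1: one summand.** Put
$$Y=\frac X{\sqrt n},\qquad w=\frac{32}{32+|Y|^2},\qquad\xi=wY-\frac\mu{\sqrt n}.$$
Then $|\xi|\le4$, and $S=\sqrt n(\hat\mu-\mu)$ is a sum of $n$ independent copies of $\xi$. Define
$$\Delta_0=n\mathbb E[(1-w^2)YY^\top],\qquad\Gamma=\operatorname{tr}\Delta_0,\qquad b=n\mathbb E\xi=-n\mathbb E[(1-w)Y].$$

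Since $n\mathbb EYY^\top=\Sigma+\mu\mu^\top\preceq2I$, Cauchy–Schwarz gives $|b|^2\le2n\mathbb E(1-w)^2$. Also $(1-w)^2\le(1-w^2)|Y|^2/32$. This proves the first inequality below. The second follows from $\Gamma\ge n\mathbb E[(1-w)|Y|^2]$ and Jensen's inequality for the increasing convex function $u^2/(32+u)$:
$$|b|^2\le\frac\Gamma{16},\qquad\Gamma\ge\frac{T^2}{33n}.\tag{3}$$
Expanding the definition of $\xi$ gives
$$n\mathbb E\xi\xi^\top=\Sigma-\Delta_0-\frac{\mu b^\top+b\mu^\top}{\sqrt n}.\tag{4}$$
By (3), the last matrix has nuclear norm $O(\Gamma/T)$.

The reference summand is $\xi^\circ=n^{-1/2}G\,\mathbf 1[|G|\le2\sqrt n]$. By Gaussian concentration, the truncation acts with probability at most $e^{-n/2}$. Hence $\Sigma-n\mathbb E\xi^\circ\xi^{\circ\top}$ is positive semidefinite, with trace $O(Te^{-n/4})=O(\Gamma/T)$.

Let $P_0$ and $P_1$ be the laws of $\xi^\circ$ and $\xi$, and set
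$$\nu=n(P_1-P_0),\qquad\Lambda=n(P_1+P_0),\qquad\Delta=-\int xx^\top d\nu,\qquad M=\int xx^\top d\Lambda.$$
Both measures are supported on $\{|x|\le4\}$. They satisfy $|\nu|\le\Lambda$, $\int d\nu=0$ and $\int x\,d\nu=b$.

We have $M\preceq3\Sigma+4\mu\mu^\top$, $w^4|Y|^4\le32(1-w)|Y|^2$, and $n\mathbb E|\xi^\circ|^4\le3T^2/n$. Together with (3) and (4), these give
$$\|M\|\le7,\qquad\operatorname{tr}M^2\lesssim r,\qquad\int|x|^4d\Lambda\lesssim\Gamma,\tag{5}$$
$$\|\Delta\|\le7,\qquad\|\Delta\|_*\lesssim\Gamma,\qquad\operatorname{tr}\Delta=(1+o(1))\Gamma.\tag{6}$$

**Step 2: interpolating sums.** For $s\in[0,1]$ and $j\in\{0,1,2\}$, let $W_{s,j}$ be a sum of $n-j$ independent vectors with law $(1-s)P_0+sP_1$. We call these sums *hybrids*.

The hybrid $W_{1,0}$ has the law of $S$. The hybrid $W_{0,0}$ can be coupled to equal $G$ except with negligible probability. For $F(s)=\mathbb Ef(W_{s,0})$, differentiating the product measure gives
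$$F'(s)=\int\mathbb Ef(W_{s,1}+x)\,\nu(dx),\qquad F''(s)=\frac{n-1}n\iint\mathbb Ef(W_{s,2}+x+x')\,\nu(dx)\nu(dx').\tag{7}$$

Let $p=L^2$. For a random variable $R$, write $R=O_*(a)$ if its $jp$-th moment norm is $O(a)$ for each fixed $j$. Such bounds can be multiplied by Hölder's inequality and integrated by Minkowski's inequality. If $0\le V\le1$ and $R=O_*(a)$, then
$$\mathbb E[V|R|]\lesssim a(\mathbb EV)^{1-1/p}\lesssim a(\mathbb EV+e^{-p}).\tag{8}$$

Put $\bar\Gamma=\max\{\Gamma,r^{2/5}\}$ and fix a scale $\rho\ge\bar\Gamma/L^2$. Then $p^2\le\rho$ and $\Gamma\le\rho^2$. For a hybrid $W$, define
$$[v]=\Big(|v|^2+\frac{\langle W,v\rangle^2}\rho\Big)^{1/2},\qquad\mathcal E_x=e^{2|\langle W,x\rangle|/\rho},\qquad B(x)=|\langle W,x\rangle|+|x|^2,$$
$$\alpha^2=\int[x]^4\mathcal E_x^2\,d\Lambda,\qquad\beta^2=\int B(x)^2\,d\Lambda.$$

The mean $\mathbb EW$ lies on the segment from $0$ to $b$. The vector $\bar W=W-\mathbb EW$ is a sum of independent centered vectors of norm at most $8$, and its covariance is at most $M$. Rosenthal's inequality (Appendix B.4) therefore gives
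$$\langle\bar W,v\rangle=O_*(p|v|),\qquad|M^{1/2}\bar W|=O_*(p\sqrt r).$$
It also shows that $\langle\bar W,v\rangle/|v|$ has a bounded exponential moment, so $\mathcal E_x=O_*(1)$ for $|x|\le4$.

It follows that $[x]^4=O_*(|x|^4+\langle b,x\rangle^4/\rho^2)$, where $\int\langle b,x\rangle^4d\Lambda\lesssim\Gamma^2$. Using (5), and diagonalizing $\Delta$ with the bounds (6), we obtain
$$\alpha=O_*(\sqrt\Gamma),\qquad\beta=O_*(\sqrt\Gamma+p\sqrt r),\qquad W^\top\Delta W=O_*(p^2\Gamma).\tag{9}$$

Call $k:\mathbb R\to(0,1]$ a *weight* if $|(\log k)'|\le1/\rho$, and set $\kappa(W)=\mathbb Ek(|W|^2)+e^{-p}$. Suppose $y=W+\theta x+\theta'x'$ with $\theta,\theta'\in[0,1]$ and $|x|,|x'|\le4$. Then
$$\frac{k(|y|^2)}{k(|W|^2)}+\frac{k(|W|^2)}{k(|y|^2)}\lesssim\mathcal E_x\mathcal E_{x'},\qquad|v|^2+\frac{\langle y,v\rangle^2}\rho\lesssim[v]^2.\tag{10}$$
By (8) and (10), the numbers $\kappa(W_{s,j})$ for $j=0,1,2$ agree up to absolute constants.

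**Step 3: first-order expansion.** Suppose $k$ is a weight and $|g^{(l)}|\lesssim K\rho^{-l}k$ for $l=1,2,3$. We claim that every hybrid satisfies
$$\int\mathbb Eg(|W+x|^2)\,\nu(dx)=\big(2\langle\mathbb EW,b\rangle-\operatorname{tr}\Delta\big)\mathbb Eg'(|W|^2)+O\Big(r^{-0.09}\,\bar\Gamma\,\frac{K\kappa(W)}\rho\Big).\tag{11}$$

For smooth $f$, Taylor's formula gives $\int f(y+x)\nu(dx)=(D_1+D_2+D_3)f(y)$, where
$$D_1f=\langle b,\nabla f\rangle,\qquad D_2f=-\tfrac12\operatorname{tr}(\Delta\nabla^2f),$$
$$D_3f(y)=\int\!\!\int_0^1\frac{(1-\theta)^2}2\,\nabla^3f(y+\theta x)[x,x,x]\,d\theta\,\nu(dx).$$
Take $f(y)=g(|y|^2)$. Then
$$(D_1+D_2)f(W)=\big(2\langle W,b\rangle-\operatorname{tr}\Delta\big)g'(|W|^2)-2g''(|W|^2)\,W^\top\Delta W.$$
Moreover, $\nabla^3f(y)[x,x,x]=12g''|x|^2\langle y,x\rangle+8g'''\langle y,x\rangle^3$. Hence (10) and Cauchy–Schwarz give
$$|D_3f(W)|\lesssim K\rho^{-2}k(|W|^2)\,\alpha\beta.$$

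By (8) and (9), the error in (11) is at most a constant times $K\kappa(W)/\rho$ times
$$p\sqrt\Gamma+\frac{p^2\Gamma+p\sqrt{r\Gamma}}\rho\lesssim p\sqrt{\bar\Gamma}+L^6+L^4\sqrt{r/\bar\Gamma}\lesssim r^{-0.09}\bar\Gamma.$$
This proves (11).

**Step 4: the case $\Gamma\ge r^{2/5}$.** Let $\rho=\Gamma/L^2$ and $\psi(u)=1/(1+e^{-u})$. Define
$$g_s(u)=\psi\Big(\frac{u-t}\rho+(2s-1)L\Big).$$
The function $k=\rho g_s'$ is a weight, Step 3 applies with $K=1$, and $\partial_sg_s=2Lk$. Equations (3), (6), (7) and (11) give
$$\frac d{ds}\mathbb Eg_s(|W_{s,0}|^2)\le-\big(\tfrac78-o(1)\big)L^2\,\mathbb Ek(|W_{s,1}|^2)+o(L^2)\,\kappa(W_{s,1})\le\mathrm{neg}.$$
Now integrate over $s$ and use
$$g_0(u)-e^{-L}\le\mathbf 1[u>t]\le g_1(u)+e^{-L}.$$
This proves the theorem in the present case.

**Step 5: smoothing when $\Gamma<r^{2/5}$.** The event $\big||G|^2-T\big|>L\sqrt r$ has negligible probability. The theorem is therefore trivial for $t<T-L\sqrt r$. For $t>T+L\sqrt r$, it follows by monotonicity from the endpoint. So assume $|t-T|\le L\sqrt r$, and set
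$$q=q(t),\qquad\rho=r^{0.45},\qquad k(u)=1/\cosh\big((u-t)/\rho\big).$$

Lemma 1 gives $\mathbb Ek(|G|^2)\lesssim\rho q$. Applying (11) to $g=k$ bounds the derivative of $\kappa(W_{s,0})$ by $O(\bar\Gamma/\rho)\,\kappa(W_{s,0})$. By Grönwall's inequality, every hybrid satisfies
$$\kappa(W)\lesssim\rho q+\mathrm{neg}.\tag{12}$$

Let $\Gamma_*=\max\{\Gamma,e^{-L}\}$, $\rho_0=\Gamma_*/L^2$ and $h(u)=\Phi\big((u-t)/\rho_0+L\big)$. Up to negligible terms, $h$ lies between $\mathbf 1[u>t]$ and $\mathbf 1[u>t-2L\rho_0]$. By Lemma 1,
$$\mathbb P(|S|^2>t)\le\mathbb Eh(|S|^2)+\mathrm{neg},\qquad\mathbb Eh(|G|^2)\le\mathbb P(|G|^2>t)+O(\Gamma_*q/L)+\mathrm{neg}.\tag{13}$$
The same lemma shows that $\bar q:=\mathbb Eh'(|G|^2)\asymp q$.

The function $h$ is too steep for a Taylor expansion. The next lemma, proved in Appendix B, lets us remove its high frequencies.

**Lemma 2 (Frequency decay).** *If $\Gamma<r^{2/5}$ and $1/\rho\le|\omega|\le L/\rho_0$, then $\mathbb Ee^{i\omega|S|^2}$ and $\mathbb Ee^{i\omega|G|^2}$ are negligible.*

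With $Z$ standard normal, define a kernel and its Fourier transform by
$$J(u)=\frac{\sin(2Lu/\rho)}{\pi u}\cdot\frac{e^{-u^2/(2\rho^2)}}{\mathbb P(|Z|\le2L)},\qquad\hat J(\omega)=\frac{\mathbb P(|Z+\rho\omega|\le2L)}{\mathbb P(|Z|\le2L)}\in[0,1].$$
From now on, $g=h*J$. The Fourier transform of $h-g$ has modulus $e^{-\rho_0^2\omega^2/2}(1-\hat J(\omega))/|\omega|$. Apply Fourier inversion on three ranges.

- For $|\omega|\le1/\rho$, we have $1-\hat J(\omega)\lesssim\rho|\omega|e^{-L^2}$.
- For $1/\rho\le|\omega|\le L/\rho_0$, Lemma 2 applies. This range has length at most $2L^3e^L$.
- For $|\omega|\ge L/\rho_0$, the Gaussian factor has negligible integral.

The same argument applies to $h'-g'$. Thus
$$\mathbb E(h-g)(|S|^2),\quad\mathbb E(h-g)(|G|^2),\quad\mathbb E(h'-g')(|G|^2)\quad\text{are negligible.}\tag{14}$$

For $1\le l\le6$, we have $|J^{(l-1)}(u)|\lesssim(L/\rho)^le^{-|u|/\rho}$. Also, $h'$ is the $\mathcal N(t-L\rho_0,\rho_0^2)$ density and $L\rho_0\le\rho$. Therefore
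$$|g^{(l)}|\lesssim K\rho^{-l}k\quad\text{for }1\le l\le6,\qquad\text{where }K=L^6.\tag{15}$$

Finally, we claim that every hybrid satisfies
$$\mathbb Eg'(|W|^2)=\bar q+o(q)+\mathrm{neg}.\tag{16}$$
For $W_{0,0}$ this follows from (14). By (11) applied to $\rho g'$, together with (12), changing $s$ changes the left side by $O(K\bar\Gamma q/\rho)+\mathrm{neg}$. By the mean value theorem, (8) and (10), removing a summand changes it by $O(K(p+\sqrt\Gamma)q/\rho)+\mathrm{neg}$. Both changes are $o(q)+\mathrm{neg}$.

**Step 6: second-order expansion.** Let $f(y)=g(|y|^2)$ and $F(s)=\mathbb Ef(W_{s,0})$. We show that
$$F'(0)=-\Gamma\bar q+o(\Gamma q)+\mathrm{neg},\qquad F''(s)\le2|b|^2\bar q+o(\Gamma q)+\mathrm{neg}.\tag{17}$$

The derivative $\nabla^jf(y)[v_1,\dots,v_j]$ is a sum over partitions of $\{1,\dots,j\}$ into pairs and singletons. A partition with $l$ blocks carries the factor $2^lg^{(l)}(|y|^2)$. By (15), for $j\le6$ each term is at most a constant times
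$$K\,k(|y|^2)\,\rho^{-j/2}\prod_{\text{pairs }\{a,a'\}}|\langle v_a,v_{a'}\rangle|\prod_{\text{singletons }a}\frac{|\langle y,v_a\rangle|}{\sqrt\rho}.\tag{18}$$
In the present case $|b|^2\le\rho$, so $[v]=O_*(|v|)$ for every fixed $v$. Also $\beta=O_*(p\sqrt r)$.

Say that a term has *size* $a$ if its absolute value is at most $K\rho^{-1}k(|W|^2)\,O_*(a)$. By (8) and (12), its expectation is then $O(Kqa)+\mathrm{neg}$. Since $K=r^{0.006}$, any term of size $\Gamma r^{-0.025}$ contributes $o(\Gamma q)+\mathrm{neg}$.

*The first derivative.* The hybrid $W=W_{0,1}$ is symmetric and $f$ is even, so $\mathbb E\nabla f(W)=0$ and $\mathbb E\nabla^3f(W)=0$. Expand the first formula in (7) with a fourth-order remainder.

By (10) and (18), this remainder is $O(K\rho^{-2}k(|W|^2)\alpha^2)$, which has size $\Gamma/\rho$. The term $g''W^\top\Delta W$ has size $p^2\Gamma/\rho$. What remains is $-\operatorname{tr}\Delta\,\mathbb Eg'(|W|^2)$. Equations (6) and (16) now give the first part of (17).

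*The second derivative.* For $W=W_{s,2}$, equation (7) reads
$$F''(s)=(1-1/n)\,\mathbb E(D_1+D_2+D_3)^2f(W).$$
The three operators commute. The operator $D_1$ is $|b|$ times a derivative along a unit vector. The operator $D_2$ is a combination of second derivatives along unit vectors, with total absolute coefficient $O(\Gamma)$. We bound the six products in turn.

- *The term $D_1^2f$* equals $2|b|^2g'+4g''\langle W,b\rangle^2$. By (16), its first part gives the leading term in (17). Its second part has size $\Gamma(p^2+\Gamma)/\rho$.

- *The terms $D_1D_2f$ and $D_2^2f$* have sizes $\Gamma\sqrt{\Gamma/\rho}$ and $\Gamma^2/\rho$, directly from (18).

- *The terms $D_jD_3f$ for $j=1,2$* involve three copies of $x$ and $j$ copies of a unit vector $v$. Some copy of $x$ is a singleton or is paired with $v$. So the integrand is at most a constant times
$$K\,k(|W|^2)\,\rho^{-(3+j)/2}\,\mathcal E_x[x]^2[v]^j\big(|\langle x,v\rangle|+B(x)/\sqrt\rho\big).$$
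By Cauchy–Schwarz, the factors depending on $x$ integrate against $\Lambda$ to $O(\alpha(1+\beta/\sqrt\rho))$. The coefficient of $D_j$ is $O(\Gamma^{j/2})$ and $\Gamma\le\rho$. Both terms therefore have size $\Gamma p\sqrt r/\rho^{3/2}$.

- *The term $D_3^2f$* involves three copies each of $x$ and $x'$, evaluated at $y=W+\theta x+\theta'x'$. Either a copy of $x$ is paired with a copy of $x'$, or there is a singleton of each kind. So the integrand is at most a constant times
$$K\,k(|W|^2)\,\rho^{-3}\,\mathcal E_x[x]^2\,\mathcal E_{x'}[x']^2\Big(|\langle x,x'\rangle|+\frac{|\langle y,x\rangle\langle y,x'\rangle|}\rho\Big).$$
Here
$$|\langle y,x\rangle\langle y,x'\rangle|\le B(x)B(x')+|\langle x,x'\rangle|\big(B(x)+B(x')+16\big).$$
By (5), $\iint\langle x,x'\rangle^2d\Lambda\,d\Lambda\lesssim r$, and $\int\langle x,x'\rangle^2\Lambda(dx')\lesssim1$ for each $|x|\le4$. Cauchy–Schwarz against $\Lambda\otimes\Lambda$ thus bounds the integral by a constant times
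$$K\,k(|W|^2)\,\rho^{-3}\alpha^2\big(\sqrt r+(\beta^2+\beta)/\rho\big).$$
This has size $\Gamma p^2r/\rho^3$.

Recall that $\Gamma<r^{0.4}$, $\rho=r^{0.45}$ and $p=r^{0.002}$. Every size listed above is therefore $O(\Gamma r^{-0.025})$, which proves (17).

Taylor's formula in $s$ and $|b|^2\le\Gamma/16$ now give $F(1)\le F(0)-\Gamma\bar q/2+\mathrm{neg}$. Together with (13) and (14), this yields
$$\mathbb P(|S|^2>t)\le\mathbb P(|G|^2>t)+O(\Gamma_*q/L)-\Gamma\bar q/2+\mathrm{neg}.$$
If $\Gamma\ge e^{-L}$, the two middle terms have a nonpositive sum, because $\bar q\asymp q$. Otherwise their sum is at most $O(e^{-L})$. ∎

## 4 Application: Truly Sub-Gaussian Estimation

Throughout this section, the assumptions of Theorem 3 hold and $r$ exceeds an absolute constant. The proofs are in Appendix B.3.

### 4.1 Gaussian Quantiles

The additive error in probability can be moved into the radius.

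**Corollary 1 (Confidence radius).** *For every $\delta$ with $\min\{\delta,1-\delta\}\ge e^{-L/3}$, with probability at least $1-\delta$,*
$$|\hat\mu-\mu|\le\frac{Q_\delta+\sigma e^{-L/2}}{\sqrt{N-m}}.$$

By Theorem 4, the minimax radius over all distributions with covariance $\Sigma$ lies between $Q_\delta/\sqrt N$ and this bound. For large $r$, the admissible levels include the median, the 95% level, and failure probabilities smaller than any fixed inverse power of $r$.

### 4.2 Comparison at Equal Sample Size

When the pilot is a small enough fraction of the data, we can compare against all $N$ Gaussian observations.

**Corollary 2 (Property (1)).** *If $N\ge L^2Tm/\sqrt r$, then*
$$\mathbb P\big(\sqrt N\,|\hat\mu-\mu|>Q_\delta\big)\le\big(1+O(1/L)\big)\,\delta\qquad\text{for all }\delta\in[e^{-L/2},1).$$

For $\Sigma=I_d$, fix $\eta\in(0,1/2]$ and choose $\sigma^2=d^{1/2-\eta}$. Then $r=d^{2\eta}$, and a pilot of size $O(d^{1/2+\eta})$ suffices. For large $d$, Corollary 2 applies whenever $N\ge d^{1+2\eta}$. So the usual $\chi^2_d$ confidence ball, centered at $\hat\mu$, misses the mean with probability at most $(1+o(1))\delta$, uniformly over all distributions with identity covariance.

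## 5 Conclusion

When the effective rank is large, two moments are enough to match the Gaussian error distribution in mean estimation. One estimator does so across confidence levels, at an additive cost in sample size.

The analysis leaves open bounded effective rank, failure probabilities below $e^{-L}$, and adaptation to an unknown $\sigma$. It would also be useful to know the smallest possible overhead in observations, and to obtain constants that are meaningful in moderate dimensions.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[2] V. Bentkus and F. Götze. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields*, 1997.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

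[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[5] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. Preprint, 2018.

[6] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016. arXiv:1509.05845.

[7] F. Götze. Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete*, 1979.

[8] F. Götze and A. Yu. Zaitsev. Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.*, 2014.

[9] S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.

[10] J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Ann. Math. Statist.*, 1950.

[11] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.

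[12] A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 2017.

[13] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.

[14] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*, 2022.

[15] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

[16] S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[18] A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

[19] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

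[20] Z. Zhang and A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.

# Appendix

**Organization.** Appendix A places the result and its ingredients in the literature. Appendix B supplies the remaining proofs and states the classical facts used.

## A Related Works

**Sharp constants on the line.** Catoni [4] attained the leading constant $\sqrt2$ when the variance is known, and Lee and Valiant [13] removed that assumption. Minsker [16] and van Parys and Zwart [19] developed other approaches to sharp deviation bounds. Ramdas and Martinez-Taboada [18] constructed nonasymptotic confidence sets whose width approaches the Gaussian one, given more than two moments.

**Vector-valued means.** Gupta, Hopkins and Price [9] studied leading constants when $\log(1/\delta)$ is much larger than the dimension. Our regime is the opposite one, as in [14]. Recentering at a pilot before treating large observations is also the design of [14], and shrinking observations according to their norm appears in Catoni and Giulini [5]. The benefit of shrinkage for worst-case squared error goes back at least to Hodges and Lehmann [10]. Our contribution is the comparison of entire error distributions. Unlike [14], it requires a bound on $\|\Sigma\|$.

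**Normal approximation.** Under fourth moments, quadratic forms in sufficiently many dimensions admit normal approximation at rate $1/n$ [2, 8]. The cancellation of odd terms is classical in that literature, and the symmetrization in Lemma 2 is Götze's version of Weyl's argument [7]. Interpolating by mixing the laws of the summands is a form of Lindeberg's method, used for example in [12].

Zhang and Ramdas [20] give a one-sided Lindeberg bound in which a variance shortfall has a favorable sign, for convex test functions on the line. Our test functions are not convex, and the sign comes from the trace term in (11).

## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $\lambda_i\le1$ be the eigenvalues of $\Sigma$. For $|\theta|\le1/4$, the tilted density $q_\theta(u)\propto e^{\theta u}q(u)$ is the density of
$$\sum_i\frac{\lambda_i}{1-2\theta\lambda_i}Z_i^2,$$
with independent standard normal $Z_i$. Its variance is of order $r$ and equals the derivative of its mean in $\theta$. Hence its mean equals $t$ for some $\theta=O(L/\sqrt r)$.

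After standardization, this variable is $\sum_ia_i(Z_i^2-1)$ with $\sum_ia_i^2=1/2$ and $\max_ia_i=O(r^{-1/2})$. As $r\to\infty$, its characteristic function converges to the standard normal one. Once $\max_ia_i^2\le1/8$, concavity of the logarithm bounds its modulus by
$$\prod_i(1+4\omega^2a_i^2)^{-1/4}\le(1+\omega^2/2)^{-1}.$$

By Fourier inversion and dominated convergence, the standardized density converges uniformly to the normal density. Thus $q_\theta\lesssim r^{-1/2}$ everywhere, and $q_\theta(u)\gtrsim r^{-1/2}$ for $|u-t|\le\sqrt r$. Both comparisons now follow from
$$\frac{q(u)}{q(t)}=e^{-\theta(u-t)}\,\frac{q_\theta(u)}{q_\theta(t)}.$$
The upper bound for $\theta=0$ gives $q(t)\lesssim1$. ∎

### B.2 Proof of Lemma 2

For the Gaussian vector and $|\omega|\ge1/\rho$,
$$|\mathbb Ee^{i\omega|G|^2}|=\prod_i(1+4\omega^2\lambda_i^2)^{-1/4}\le e^{-cr/\rho^2},$$
which is negligible. It remains to treat $S$.

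**Step 1: symmetrization.** Let $\ell=\lfloor nL/(|\omega|\sqrt r)\rfloor$ and $a=\ell/n$. The bound $|\omega|\le L^3/\Gamma$ and (3) give $\ell\ge1$. The bound $|\omega|\ge1/\rho$ gives $\ell\le n/2$. In particular, $a|\omega|\asymp L/\sqrt r$.

Let $U$ and $V$ be the sums of two disjoint blocks of $\ell$ summands of $S$, and condition on the other summands. Write $\tilde U=U-U'$ and $\tilde V=V-V'$, where primes denote independent copies. Cauchy–Schwarz over $V$ gives, for any fixed vector $z$,
$$\big|\mathbb Ee^{i\omega|U+V+z|^2}\big|^2\le\mathbb E_{\tilde U}\big|\mathbb E_Ve^{2i\omega\langle\tilde U,V\rangle}\big|.$$
A second application yields
$$\big|\mathbb Ee^{i\omega|S|^2}\big|^4\le\mathbb Ee^{2i\omega\langle\tilde U,\tilde V\rangle}.\tag{19}$$

**Step 2: removing large summands.** Let $\zeta=\xi-\xi'$ and $\zeta_0=\zeta\,\mathbf 1[|\zeta|\le\tau]$, where $\tau^2=C_2\Gamma/r$ for a large absolute constant $C_2$. For every $v$,
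$$0\le\mathbb E\cos\langle v,\zeta\rangle\le\mathbb E\cos\langle v,\zeta_0\rangle.$$
So the right side of (19) can only increase when we replace $\tilde U$ and then $\tilde V$ by independent sums $U_0,V_0$ of $\ell$ copies of $\zeta_0$.

Set $A=n\mathbb E\zeta_0\zeta_0^\top$. By (4) and (5), $\|A\|\le14$ and $\|2\Sigma-A\|_*\lesssim\Gamma+\Gamma/\tau^2$. Using $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$ and taking $C_2$ large, we get $\|2\Sigma-A\|_F\le\sqrt r$. Hence $\operatorname{tr}A^2\ge r$.

**Step 3: two Gaussian replacements.** Define
$$R(v)=n\mathbb E\big[\langle v,\zeta_0\rangle^2\,\mathbf 1[|\langle v,\zeta_0\rangle|>1]\big].$$
We have $1-\cos u\ge u^2/4$ for $|u|\le1$, and $e^{-u}$ is $1$-Lipschitz on $[0,\infty)$. Therefore
$$\mathbb Ee^{i\langle v,U_0\rangle}\le e^{-a(v^\top Av-R(v))/4}\le e^{-av^\top Av/4}+R(v).\tag{20}$$

Apply (20) with $v=2\omega V_0$. The resulting exponential equals $\mathbb E_He^{i\langle H,V_0\rangle}$ for an independent $H\sim\mathcal N(0,2a\omega^2A)$. Apply (20) again, now to $V_0$ with $v=H$. This gives
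$$\mathbb Ee^{2i\omega\langle U_0,V_0\rangle}\le\det(I+a^2\omega^2A^2)^{-1/2}+\mathbb ER(2\omega V_0)+\mathbb ER(H).$$
The determinant term is at most $e^{-cL^2}$, because $a^2\omega^2\asymp L^2/r$, $\|A\|\le14$ and $\operatorname{tr}A^2\ge r$.

**Step 4: the remainders.** Let $v$ be $2\omega V_0$ or $H$, and fix $x$ with $|x|\le\tau$. The variable $\langle v,x\rangle$ has variance $O(a\omega^2\tau^2)=O(L^4/r)$. It is either Gaussian or a sum of independent symmetric terms bounded by $2|\omega|\tau^2=O(L^3/r)$.

Bernstein's inequality, or the Gaussian tail bound, gives $\mathbb P(|\langle v,x\rangle|>1)\le2e^{-cr/L^4}$. Rosenthal's inequality gives $\mathbb E\langle v,x\rangle^8\lesssim|\omega|^8|x|^8$. By Cauchy–Schwarz,
$$\mathbb E\big[\langle v,x\rangle^2\mathbf 1[|\langle v,x\rangle|>1]\big]\le\mathbb E\big[\langle v,x\rangle^4\mathbf 1[|\langle v,x\rangle|>1]\big]\lesssim\omega^4|x|^4e^{-cr/(2L^4)}.$$
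Since $n\mathbb E|\zeta_0|^4\lesssim\Gamma$ and $|\omega|\le L^3e^L$, both remainders are negligible. ∎

### B.3 The Lower Bound and the Corollaries

**Proof of Theorem 4.** Give $\mu$ the prior $\mathcal N(0,a\Sigma)$. The posterior is Gaussian with covariance $\Sigma/(N+1/a)$. By Anderson's inequality, every estimator has average failure probability at least $\mathbb P\big(|G|^2>t(1+1/(aN))\big)$. Let $a\to\infty$. ∎

**Proof of Corollary 1.** For $0<\varepsilon\le1$, Gaussian isoperimetry gives
$$\mathbb P(|G|>Q_\delta+\varepsilon\sigma)\le1-\Phi\big(\Phi^{-1}(1-\delta)+\varepsilon\big)\le\delta-c\varepsilon\min\{\delta,1-\delta\}.$$
With $\varepsilon=e^{-L/2}$, the subtracted term is at least $ce^{-5L/6}$. For large $r$ this exceeds the additive error in Theorem 3. ∎

**Proof of Corollary 2.** Normalize $\sigma=1$ and put $t=Q_\delta^2$. Since $\delta\ge e^{-L/2}$, we have $t\le T+L\sqrt r\le2T$. If $t<T-L\sqrt r$, then $1-\delta$ is negligible and the claim is trivial.

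Otherwise Lemma 1 gives $\delta\gtrsim q(t)\sqrt r/L$. Put $a=tm/N$, so that $a\le2\sqrt r/L^2$. Theorem 3 and Lemma 1 then give
$$\mathbb P(N|\hat\mu-\mu|^2>t)\le\mathbb P(|G|^2>t-a)+Ce^{-L}\le\delta+O(aq(t))+Ce^{-L}\le(1+O(1/L))\delta.\qquad∎$$

### B.4 Summary of Existing Lemmas

**Rosenthal's inequality [17].** If $Y_i$ are independent centered vectors in a Hilbert space with $|Y_i|\le a$, then for every $j\ge2$,
$$\Big(\mathbb E\Big|\sum_iY_i\Big|^j\Big)^{1/j}\lesssim\sqrt j\,\Big(\sum_i\mathbb E|Y_i|^2\Big)^{1/2}+ja.$$

**Bernstein's inequality [3].** If these variables are real with total variance $v$, then
$$\mathbb P\Big(\Big|\sum_iY_i\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2v+2au/3}\Big).$$

**Gaussian concentration and isoperimetry [3].** If $\Sigma\preceq I$, $T=\operatorname{tr}\Sigma$ and $r=\operatorname{tr}\Sigma^2$, then for $u,s>0$,
$$\mathbb P(|G|>\sqrt T+u)\le e^{-u^2/2},\qquad\mathbb P\big(\big||G|^2-T\big|>2\sqrt{ru}+2u\big)\le2e^{-u},$$
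$$\mathbb P(|G|\le s+u)\ge\Phi\big(\Phi^{-1}(\mathbb P(|G|\le s))+u\big).$$

**Anderson's inequality [1].** Among all translates of a Euclidean ball, a Gaussian measure gives the largest probability to the one centered at its mean.
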